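# Finding significant combinations of features when the categorical covariate is a discretized confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

The FACS algorithm of Papaxanthos et al. tests all combinations of $p$ binary features while conditioning on a covariate with $k$ categories. Its error control presumes that the covariate *is* the confounder. In applications, the categories often come from discretizing a continuous quantity such as ancestry. Some confounding then remains, and the search can exploit it.

We determine how many categories are needed. For $n$ samples and a $d$-dimensional confounder, the critical number is $\min\{n^{d/s},n^{2d/(d+s)}\}$. With arbitrary features and a fixed partition, $s=2$. Rounding the confounder *at random* improves this to $s=3$, and no stratification of the confounder values, even a data-dependent one, has a better exponent. With smooth, conditionally independent features, $s=4$, so all $2^p$ combinations need no more categories than one feature. This holds although individual combinations remain strongly confounded: Tarone's correction automatically grows fast enough to absorb their bias.

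## 1 Introduction

Significant itemset mining searches all conjunctions of binary features for association with a label, while controlling the family-wise error rate (FWER). Papaxanthos, Llinares-López, Bodenham and Borgwardt [13] made this search conditional. Their algorithm, `FACS`, combines Tarone's testability criterion [15] with the Cochran-Mantel-Haenszel (CMH) test, and prunes in $O(k\log k)$ time per combination for a covariate with $k$ categories. Large $k$ is therefore affordable, but it is not known how large $k$ has to be.

The question arises in their own genetic application, where the covariate is obtained by clustering five principal components into three or five groups. Individuals in one group still differ in ancestry, and so can differ in both disease risk and allele frequencies. For a single test, this residual confounding is a classical subject [6]. Combinations raise two further difficulties. A conjunction of many features can vary abruptly with ancestry even when every feature varies slowly. The significance threshold can also be exponentially small, so that an additive error in the null distribution of one test is of no use.

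*We ask how many categories are needed, and how they should be formed, for a search over all feature combinations to retain FWER control.*

We give finite-sample guarantees in three settings, with lower bounds that match their exponents. The mining algorithm is unchanged. Its output is checked with exact $p$-values, at Tarone's threshold raised to a power that tends to 1.

Section 2 states the problem and reviews related work. Section 3 presents the guarantees and Section 4 the lower bounds. All proofs are in the Supplementary Material.

## 2 Problem statement and related work

### 2.1 Feature combinations and a continuous confounder

We observe $n\ge2$ independent copies $(w_i,\mathbf u_i,y_i)$ of $(W,\mathbf U,Y)$, consisting of: (I) a confounder $W\in[0,1]^d$ with density $f$; (II) features $\mathbf U\in\{0,1\}^p$; (III) a label $Y\in\{0,1\}$. A nonempty feature subset $\mathcal S$ induces the combination $z_{i,\mathcal S}=\prod_{l\in\mathcal S}u_{i,l}$. Its *support* is the set $\{i:z_{i,\mathcal S}=1\}$.

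Let $e(w)=P(Y=1\mid W=w)$ and $\eta=\log(e/(1-e))$. For a fixed $M\ge4$, we assume that $1/M\le f\le M$, that $|\eta|\le M$, and that $f$, $\eta$ and $\nabla\eta$ are $M$-Lipschitz. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$ and $M$.

Fix any set $\mathcal N$ of *null features*, meaning that $\mathbf U_{\mathcal N}\perp\!\!\!\perp Y\mid W$. A *false discovery* is a reported subset $\mathcal S\subseteq\mathcal N$. The remaining features are unrestricted.

**Definition 1** *The null features are* smooth *if they are independent given $W$ and, for each $\mu_l(w)=P(U_l=1\mid W=w)$, the function $\arcsin\sqrt{\mu_l}$ is $M$-Lipschitz.*

This is Lipschitz continuity in Hellinger distance. Frequencies may approach 0 or 1.

A *stratification* assigns categories $c_1,\dots,c_n$ using only $w_1,\dots,w_n$ and independent randomness. We write $\nu$ for $n$ minus the number of occupied categories. A sample that is alone in its category contributes nothing to the CMH test, so $\nu$ measures the usable sample size.

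### 2.2 The CMH test and Tarone's threshold

As in [13], category $j$ contains $n_j$ samples, $n_{1,j}$ with label 1 and $n_{2,j}$ with label 0. Of these, $x_{\mathcal S,j}$ lie in the support of $\mathcal S$, and $a_{\mathcal S,j}$ lie in the support and have label 1. The CMH numerator is
$$D_{\mathcal S}=\sum_j\Big(a_{\mathcal S,j}-\frac{x_{\mathcal S,j}\,n_{1,j}}{n_j}\Big).$$
Let $H$ be the law that permutes labels uniformly within categories. Under $H$, the numerator has mean zero and variance
$$V_{\mathcal S}=\sum_{i\sim i'}\kappa_{ii'}|z_{i,\mathcal S}-z_{i',\mathcal S}|,\qquad \kappa_{ii'}=\frac{n_{1,j}n_{2,j}}{n_j^2(n_j-1)},\tag{1}$$
where $i\sim i'$ ranges over unordered pairs in a common category $j$. Note that $n_j\kappa_{ii'}\le1/2$ and $V_{\mathcal S}\le\sum\kappa_{ii'}\le\nu/4$.

The statistic of [13] divides $D_{\mathcal S}^2$ by a quantity no larger than $V_{\mathcal S}$ and refers the result to $\chi_1^2$. Let $\Psi_{cmh}(\mathcal S)$ be its minimum attainable $p$-value given the margins, taken to be 1 if $V_{\mathcal S}=0$. Call $\mathcal S$ *testable* at level $\delta$ if $\Psi_{cmh}(\mathcal S)<\delta$, and let $m(\delta)$ count the distinct supports of testable subsets. For a target FWER $\alpha\le1/2$, Tarone's threshold is
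$$\delta_{tar}=\max\{\delta\le\alpha:\delta\,m(\delta)\le\alpha\}.$$
The strict inequality in the definition of testability makes the maximum exist. Counting distinct supports corresponds to the closed itemset implementation of [13]. Counting all subsets would lower the threshold and preserve our guarantees.

The $\chi^2$ approximation can fail even with a perfect covariate. In a large category with 10% cases, $x$ carriers are all cases with probability about $10^{-x}$, but the statistic is then about $9x$, with a tail of roughly $e^{-4.5x}$. We therefore take final decisions with the exact conditional $p$-value [2],
$$p_{\mathcal S}=\min\{1,\ 2H(D_{\mathcal S}\ge D^{obs}_{\mathcal S}),\ 2H(D_{\mathcal S}\le D^{obs}_{\mathcal S})\}.$$

### 2.3 Conditional testing after discretization

The closest work is that of Kim, Neykov, Balakrishnan and Wasserman [11]. If both conditional distributions are Hellinger-Lipschitz and bins have diameter $h$, they bound the excess type I error of a test that permutes within bins by a multiple of $\sqrt n\,h^2$. They also construct a test showing that their conditions are tight. Kang, Mao and Ma [10] obtain validity of the CMH test under the same condition $nh^4\to0$. Chen, Hore and Barber [5] study bins chosen from the data.

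The arguments of [10, 11] bound a total variation distance. For $p$ smooth features jointly, the Hellinger-Lipschitz constant grows like $\sqrt p$, which leads to the condition $nph^4\to0$. Without smooth features, this route needs $nh^2\to0$. Our setting $s=2$ is essentially that benchmark.

**Our contribution:** *For all combinations simultaneously, we replace $nh^2\to0$ by $\nu h^3\to0$ with no assumption on the features, and $nph^4\to0$ by $\nu h^4\to0$ for smooth features. The number of features enters only through $h\log(np)\to0$. Neither exponent can be improved by any stratification.*

## 3 Our contribution: FWER control with a discretized confounder

### 3.1 Overview

We consider three settings.

| Setting | Null features | Stratification | $s$ | Critical $k$ for $d=2$ |
|---|---|---|---|---|
| (I) | arbitrary | any, e.g. a fixed grid | 2 | $n$ |
| (II) | arbitrary | stochastic rounding | 3 | $n^{2/3}$ |
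| (III) | smooth | any, e.g. a fixed grid | 4 | $n^{1/2}$ |

The last column refers to grids. *Stochastic rounding* with resolution $G$ moves each coordinate of each $w_i$ independently to one of the two neighboring multiples of $1/G$, with the probabilities that preserve its mean. The resulting grid point is the category, so $k=(G+1)^d$.

In settings (I) and (III), let $h$ be the largest distance between two confounder values in one category. In setting (II), let $h=2\sqrt d/G$. In all cases, the log-odds $\eta_i=\eta(w_i)$ differ by at most $\Delta=Mh$ within a category.

### 3.2 High-level description of the procedure

---

**Algorithm 1** `FACS`$(\varepsilon)$

1. Compute the categories $c_1,\dots,c_n$.
2. Run `FACS` to obtain $\delta_{tar}$ and the testable subsets.
3. Report the testable subsets with $p_{\mathcal S}\le\delta_{tar}^{1+\varepsilon}$.

---

Let $\delta\ge\delta_{tar}$ be the threshold computed from the null features alone, and put $L=\log(1/\delta)$. In the rest of this section, all subsets $\mathcal S$ lie in $\mathcal N$.

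### 3.3 Residual confounding at arbitrarily small levels

Condition on the confounder values, the categories, the null features and the margins $n_{1,j}$. The labels then follow the law $Q(y)\propto\exp(\sum_i\eta_iy_i)$ on the vectors with these margins. The laws $Q$ and $H$ may be almost singular. For any one combination, however, their difference is governed by the *bias*
$$B_{\mathcal S}=\sum_{i\sim i'}\kappa_{ii'}(z_{i,\mathcal S}-z_{i',\mathcal S})(\eta_i-\eta_{i'}).$$

**Lemma 1** *Suppose $\Delta$ is below a small absolute constant. Let $0<\tau\le1/2$ and $\ell=\log(2/\tau)$. Then*
$$\log\frac{Q(p_{\mathcal S}\le\tau)}{\tau}\lesssim\begin{cases}\sqrt\Delta\,\ell&\text{if }V_{\mathcal S}\le\ell/\Delta,\\[2pt] \sqrt\Delta\,\ell+(|B_{\mathcal S}|+\Delta^2V_{\mathcal S})\sqrt{\ell/V_{\mathcal S}}&\text{otherwise.}\end{cases}$$

It thus suffices to bound the bias of combinations with large variance by a small multiple of $\sqrt{V_{\mathcal S}L}$.

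### 3.4 Tarone's threshold bounds the order of a combination

Testability for the CMH test is not monotone [13], so subsets of a testable set need not be testable. The variance (1) is subadditive, however, and this is enough for the following bound.

**Lemma 2** *If $V_{\mathcal S}>4L$, then $\mathcal S$ has the same support as a subset of at most $2L$ of its features.*

A standardized bias that grows like $\sqrt{|\mathcal S|}$ therefore grows no faster than the critical value, which is of order $\sqrt L$.

### 3.5 Bounding the bias

Let $\mathcal G$ be generated by the categories and labels in setting (II), and by the categories, labels and confounder values in setting (III). In both cases the pairs $(w_i,\mathbf u_{i,\mathcal N})$ are independent given $\mathcal G$. Write $\bar B_{\mathcal S}=E[B_{\mathcal S}\mid\mathcal G]$ and $\bar V_{\mathcal S}=E[V_{\mathcal S}\mid\mathcal G]$.

**Lemma 3** *For fixed $\mathcal S$ and $t>0$, with probability at least $1-3e^{-t}$,*
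$$\bar V_{\mathcal S}\lesssim V_{\mathcal S}+t,\qquad |B_{\mathcal S}-\bar B_{\mathcal S}|\lesssim h\big(\sqrt{t\bar V_{\mathcal S}}+t\big).$$

#### 3.5.1 Smooth features

For smooth features, the bias grows at the rate that Lemma 2 allows.

**Lemma 4** *In setting (III), $|\bar B_{\mathcal S}|\lesssim h^2\sqrt{\nu\,|\mathcal S|\,\bar V_{\mathcal S}}$.*

#### 3.5.2 Stochastic rounding

With a fixed partition, a combination can select the high-risk half of every cell. Under stochastic rounding, a sample lies on the high-risk side of some of its possible categories and on the low-risk side of others. Away from the boundary of the cube, these contributions cancel to first order, whatever the features are.

**Lemma 5** *In setting (II), for fixed $\mathcal S$ and $t>0$, with probability at least $1-17\sqrt n\,e^{-t}$,*
$$|\bar B_{\mathcal S}|\lesssim\big(h^{3/2}\sqrt{\nu+t}+h\sqrt t\big)\sqrt{\bar V_{\mathcal S}+t}.$$

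The rounding probabilities are the linear binning weights of density estimation [8]. A related first-order cancellation is known for nearest-neighbor matching [1].

### 3.6 The guarantee

**Theorem 1** *There is a constant $K=K(d,M)$ with the following property. In settings (I), (II) and (III), with $s=2,3,4$ respectively, let*
$$\varepsilon=K\sqrt{\nu h^s+h\log(2np)}.$$
*Then*
$$P\big(\varepsilon\le1\text{ and }\texttt{FACS}(\varepsilon)\text{ makes a false discovery}\big)\le\alpha+1/n.$$
*Moreover, for every $\zeta>0$,*
$$P\big(\varepsilon\le1,\ \varepsilon L\le\zeta\text{ and }\texttt{FACS}(0)\text{ makes a false discovery}\big)\le\alpha e^\zeta+1/n.$$

For either nearest or stochastic rounding to a grid with $k$ points, $h\lesssim k^{-1/d}$. Also, $\nu$ is at most the number of pairs that share a category, so
$$E\nu\lesssim N:=\min\{n,\ n^2/k\}.$$
Hence $\varepsilon\to0$ in probability if $\log(np)=o(k^{1/d})$ and $Nk^{-s/d}\to0$. The second condition says that
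$$k\gg k_s:=\min\{n^{d/s},\ n^{2d/(d+s)}\}.$$
For $d<s$, one can take $k=o(n)$ and keep $\nu\sim n$. Values $k>n$ cause no computational difficulty, since only occupied categories are processed.

When features code for minor alleles, the threshold often needs no adjustment.

**Corollary 1** *In setting (III), suppose that $\mu_l\le1/2$ for all null features, and that $\varepsilon\log n\,\log(2p)\to0$ in probability as $n\to\infty$. Then `FACS`$(0)$ has FWER at most $\alpha+o(1)$.*

## 4 Lower bounds

### 4.1 No stratification needs fewer categories

Let $W$ be uniform, fix $\alpha$, and let $n\to\infty$ with $k=k(n)$. Call a stratification *$k$-coarse* if, with probability tending to one, it uses at most $k$ categories and $\nu/N$ is bounded below by a positive constant. Implicit constants in this section and its proofs may also depend on that constant.

For $k\le n/2$ the condition on $\nu$ is automatic, so every clustering of $w_1,\dots,w_n$ into $k$ groups is $k$-coarse. If $N\to\infty$, so is every fixed rule with $k$ categories, deterministic or randomized, that is applied independently to each sample.

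**Theorem 2** *Fix $\varepsilon\ge0$. In each case below there are models satisfying the assumptions of Section 2.1, with all features null, in which `FACS`$(\varepsilon)$ makes a false discovery with probability tending to one. The same holds with $\chi^2$ $p$-values.*

*(I) The stratification is a fixed partition of the cube into $k$ measurable cells, and $Nk^{-2/d}\to\infty$. Two features suffice, each of which alone is independent of $(W,Y)$.*

*(II) The stratification is $k$-coarse, and $Nk^{-3/d}/\log n\to\infty$. Here $p=n^3$ features suffice.*

*(III) The stratification is $k$-coarse, and $Nk^{-4/d}\to\infty$. One smooth feature suffices.*

Thus $k_2$ and $k_4$ are the exact critical orders, and $k_3$ is exact up to a logarithmic factor. For $d>s$, the theorem caps the usable sample size at order $n^{2s/(d+s)}$, again up to a logarithmic factor when $s=3$. With five principal components, the three caps are $n^{4/7}$, $n^{3/4}$ and $n^{8/9}$.

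### 4.2 Individual combinations remain confounded

One might expect setting (III) to work because each combination has an approximately valid $p$-value. This is false.

**Proposition 1** *Round each coordinate to the nearest multiple of $1/G$, where $G\to\infty$ and $N/G^2\to\infty$. There are models with $p=G^2$ smooth null features in which the exact $p$-value of the combination of all features tends to zero in probability.*

Throughout the range $k_4\ll k\ll k_2$, testing this one combination at a fixed level gives a false discovery with probability tending to one. On the same data, Algorithm 1 controls the FWER over all combinations. The many features needed to build the confounded combination also generate enough testable subsets to push Tarone's threshold below its $p$-value.

## 5 Conclusions

We have shown that (i) a discretized confounder suffices for FWER control over all feature combinations, (ii) stochastic rounding needs polynomially fewer categories in the worst case than any fixed partition, (iii) for smooth features the order of a combination carries no extra cost, and (iv) the resulting exponents are optimal.

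Two limitations remain. The constant $K$ is not explicit, so the results give rates and not a numerical prescription for small samples. We also treat $W$ as observed, which does not cover principal components estimated from the features being mined. Finally, Lemma 2 is specific to Tarone's count, and it would be interesting to know whether permutation-based thresholds give the same protection.

# Supplementary Material

## 1 Proofs of the guarantees

We drop the subscript $\mathcal S$ when it is fixed, and use two known facts.

**(F1)** Under any law proportional to $\exp(\sum_i\eta_iy_i)$ on label vectors with given margins, $\sum_iz_iy_i$ is distributed as a sum of independent Bernoulli variables. Indeed, the generating polynomial of the labels is a product of rescaled elementary symmetric polynomials. It is therefore real stable, and its specialization to the count is real-rooted [3].

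**(F2)** Let $X$ be a sum of independent centered variables bounded by 1 in absolute value, with variance $\sigma^2$. Let $I(t)=-\log(1-\Phi(t))$, where $\Phi$ is the standard normal distribution function. If $t\ge0$ and $(1+t)/\sigma$ is below a small absolute constant, then by [7],
$$\log P(X\ge t\sigma)=-I(t)+O\big((1+t)^3/\sigma\big).$$

### Proof of Lemma 1

*Comparison of $Q$ and $H$.* This step follows the usual argument of sensitivity analysis [14]. Within a category, a labeling with $a_j=a$ admits $(x_j-a)(n_{1,j}-a)$ label swaps that raise $a_j$ by one. A labeling with $a_j=a+1$ admits $(a+1)(n_{2,j}-x_j+a+1)$ reverse swaps. Each swap changes the $Q$-probability by a factor in $[e^{-\Delta},e^\Delta]$. Double counting gives
$$e^{-\Delta}\le\frac{Q(a_j=a+1)/Q(a_j=a)}{H(a_j=a+1)/H(a_j=a)}\le e^\Delta.\tag{2}$$
Let $Q_\theta$ and $H_\theta$ be the laws tilted by $e^{\theta D}$. Likelihood ratio order implies stochastic order, and the categories are independent. Hence the law of $D$ under $Q_\theta$ lies stochastically between its laws under $H_{\theta-\Delta}$ and $H_{\theta+\Delta}$.

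*The mean.* Put $q_i=Q(y_i=1)$. For $i\sim i'$, swapping the two labels shows that
$$q_i-q_{i'}=\tanh\big((\eta_i-\eta_{i'})/2\big)\,Q(y_i\ne y_{i'}).$$
By (2) applied to the support $\{i,i'\}$, we have $Q(y_i\ne y_{i'})=2n_j\kappa_{ii'}(1+O(\Delta))$. Therefore
$$b:=E_QD=\sum_{i\sim i'}\frac{(z_i-z_{i'})(q_i-q_{i'})}{n_j}=B+O(\Delta^2V).\tag{3}$$

*The variance.* Let $V_Q=\operatorname{Var}_QD$. The derivative in $\theta$ of a tilted mean is the tilted variance. By (F1), tilting by $\theta$ changes the variance by a factor in $[e^{-|\theta|},e^{|\theta|}]$. For $\theta=\sqrt\Delta$, this gives
$$E_{Q_\theta}D-E_QD=\theta V_Q(1+O(\theta)).$$
By the stochastic comparison, the left side lies between $E_{H_{\theta-\Delta}}D-E_{H_\Delta}D$ and $E_{H_{\theta+\Delta}}D-E_{H_{-\Delta}}D$. Both equal $\theta V(1+O(\theta))$. Thus $V_Q=V(1+O(\sqrt\Delta))$.

*The tails.* The event $\{p_{\mathcal S}\le\tau\}$ is the union of an upper and a lower tail of $D$, each of $H$-probability at most $e^{-\ell}=\tau/2$. We bound the upper tail $\mathcal E$. The lower tail is symmetric.

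Suppose $V\le\ell/\Delta$. By (F1), $1\le E_He^{\theta D}\le e^{\theta^2V}$ for $|\theta|\le1$. The stochastic comparison and Hölder's inequality give
$$Q(\mathcal E)\le E_H[e^{\Delta D}\mathbf 1_{\mathcal E}]\le H(\mathcal E)^{1-\sqrt\Delta}\big(E_He^{\sqrt\Delta D}\big)^{\sqrt\Delta}\le e^{-\ell+2\sqrt\Delta\,\ell}.$$

Now suppose $V>\ell/\Delta$, and define $t_0$ by $I(t_0)=\ell$. Since $\ell\ge\log4$ and $I'(t)\asymp1+t$ for $t\ge0$, we have $t_0\asymp\sqrt\ell$. On $[0,t_0]$, fact (F2) applies to $D$ under $H$ and to $D-b$ under $Q$, with error $O(\sqrt\Delta\,\ell)$.

Put $t_1=(1-C_1\sqrt\Delta)t_0$ with $C_1$ a large constant. Then $H(D\ge t_1\sqrt V)>e^{-\ell}$, so $\mathcal E\subseteq\{D\ge t_1\sqrt V\}$. Choose a constant $C_2$ with $\sqrt{V_Q/V}\le1+C_2\sqrt\Delta$, and put
$$t_2=\frac{t_1-|b|/\sqrt V}{1+C_2\sqrt\Delta}.$$
If $t_2\ge0$, then $\mathcal E\subseteq\{D-b\ge t_2\sqrt{V_Q}\}$, and
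$$\log Q(\mathcal E)\le-I(t_2)+O(\sqrt\Delta\,\ell)\le-\ell+O\big(\sqrt\Delta\,\ell+|b|\sqrt{\ell/V}\big).$$
If $t_2<0$, then $|b|\sqrt{\ell/V}\gtrsim\ell$, and the final bound holds trivially. Substituting (3) completes the proof. $\square$

### Proof of Lemma 2

First we show that every subset $\mathcal T$ satisfies
$$\Psi_{cmh}(\mathcal T)\le e^{-V_{\mathcal T}/2}.\tag{4}$$
By (F1), under $H$ the variable $D_{\mathcal T}$ is a centered sum of Bernoulli variables with parameters $\pi_r\in(0,1)$. Its largest value is $\sum_r(1-\pi_r)\ge V_{\mathcal T}$. So the statistic can reach at least $V_{\mathcal T}$, and (4) follows from $P(\chi_1^2\ge v)\le e^{-v/2}$.

Let $\mathcal S_0\subseteq\mathcal S$ be a minimal subset with the same support, a free set in the sense of [4]. Its subsets have pairwise distinct supports. Otherwise some $l\in\mathcal S_0$ would be present throughout the support of a subset of $\mathcal S_0\setminus\{l\}$, and could be removed.

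Let $\mathcal T\subseteq\mathcal S_0$. A pair of samples separated by $\mathcal S_0$ is separated by $\mathcal T$ or by $\mathcal S_0\setminus\mathcal T$. By (1), with $V_\emptyset=0$,
$$V_{\mathcal T}+V_{\mathcal S_0\setminus\mathcal T}\ge V_{\mathcal S_0}>4L.$$
At least half of the subsets of $\mathcal S_0$ thus have variance above $2L$. By (4), they are testable at level $\delta$. Hence $2^{|\mathcal S_0|-1}\le\alpha/\delta\le1/(2\delta)$, which gives $|\mathcal S_0|\le L/\log2\le2L$. $\square$

### Proof of Lemma 3

We work given $\mathcal G$ and use Hoeffding's averaging over matchings [9]. A uniformly random maximum matching of category $j$ contains each pair with probability at least $1/n_j$. Dividing each $\kappa_{ii'}$ by its inclusion probability writes $V$ and $B$ as averages, over matchings $\mathcal M$, of sums $V^{\mathcal M}$ and $B^{\mathcal M}$ over disjoint pairs.

For fixed $\mathcal M$ the terms are independent. Each term of $V^{\mathcal M}$ lies in $[0,1/2]$ and bounds the absolute value of the corresponding term of $B^{\mathcal M}/\Delta$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, for $|\theta|\le1$,
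$$\log Ee^{-V^{\mathcal M}}\le-\tfrac12EV^{\mathcal M},\qquad \log Ee^{\theta(B^{\mathcal M}-EB^{\mathcal M})/\Delta}\le\theta^2EV^{\mathcal M}.$$
By Hölder's inequality, both bounds pass to the averages $V$ and $B$. The lemma follows from Markov's inequality with $|\theta|=\min\{1,\sqrt{t/\bar V}\}$. $\square$

### Proof of Lemma 4

Fix $i\sim i'$. Write $E[z_i\mid\mathcal G]=\sin^2\phi$ and $E[z_{i'}\mid\mathcal G]=\sin^2\phi'$, with angles in $[0,\pi/2]$. Define $\phi_l$ and $\phi_l'$ in the same way for each feature $l\in\mathcal S$.

Hellinger affinity is multiplicative over independent coordinates and cannot decrease under a map. Hence $\cos(\phi-\phi')\ge\prod_l\cos(\phi_l-\phi_l')$, and
$$\sin^2(\phi-\phi')\le\sum_{l\in\mathcal S}\sin^2(\phi_l-\phi_l')\le|\mathcal S|M^2h^2.$$
We also have
$$\sin^2\phi-\sin^2\phi'=\sin(\phi-\phi')\sin(\phi+\phi'),\qquad \sin^2(\phi+\phi')\le2P(z_i\ne z_{i'}\mid\mathcal G).$$
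By the Cauchy-Schwarz inequality,
$$|\bar B|\lesssim h^2\sqrt{|\mathcal S|}\sum_{i\sim i'}\kappa_{ii'}\sqrt{P(z_i\ne z_{i'}\mid\mathcal G)}\le h^2\sqrt{|\mathcal S|\,\nu\bar V}.\qquad\square$$

### Proof of Lemma 5

*Reduction to category weights.* Let $C$ be the category and $Z$ the combination of a generic sample. Put
$$P_j=P(C=j),\quad v_j=\operatorname{Var}(Z\mid C=j),\quad \beta_j=\operatorname{Cov}(Z,\eta(W)\mid C=j),\quad A_j=\frac{n_{1,j}n_{2,j}}{n_j},$$
with $A_j=0$ for empty categories. Then $P_j\asymp1/k$, $|\beta_j|\le\Delta v_j$ and $\sum_jA_j\le\nu$.

Given $\mathcal G$, the law of $(w_i,\mathbf u_{i,\mathcal N})$ has density in $[e^{-\Delta},e^\Delta]$ with respect to its law given only its category. The weights $\kappa_{ii'}$ in category $j$ sum to $A_j/2$. Consequently,
$$\bar V\asymp\sum_jA_jv_j,\qquad \bar B=\sum_jA_j\beta_j+O(h^2\bar V).\tag{5}$$

*Concentration of the weights.* Temporarily let the sample size be Poisson with mean $n$. All counts $n_{1,j},n_{2,j}$ are then independent Poisson variables, and $A_j$ has mean
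$$A_j^*=e_j(1-e_j)F(nP_j),\qquad e_j=P(Y=1\mid C=j),\quad F(x)=x-1+e^{-x}.$$
Since $F(x)\asymp\min\{x,x^2\}$, we have $A_j^*/P_j\asymp N$.

We claim that $\log Ee^{\theta(A_j-A_j^*)}\lesssim\theta^2A_j^*$ for $|\theta|\le1$.

- If $nP_j<1$, then $0\le A_j\le n_j\mathbf 1\{n_j\ge2\}$ shows that the left side is at most $\theta^2E[A_j^2e^{A_j}]\lesssim\theta^2(nP_j)^2$.
- If $nP_j\ge1$, use that $A_j$ is 1-Lipschitz in each count. Approximate the counts by sums of independent Bernoulli variables. Each Doob martingale increment is at most 1 in absolute value, with conditional variance at most the corresponding Bernoulli mean. In the limit, the left side is at most $\theta^2nP_j$.

The Poisson sample size equals $n$ with probability at least $1/(e\sqrt n)$. So in the original model, for deterministic $|\gamma_j|\le1$,
$$\Big|\sum_j\gamma_j(A_j-A_j^*)\Big|\lesssim\Big(t\sum_jA_j^*|\gamma_j|\Big)^{1/2}+t,$$
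except with probability $2e\sqrt n\,e^{-t}$. Write $V^*=\sum_jA_j^*v_j$ and $B^*=\sum_jA_j^*\beta_j$, and apply this bound to $\gamma_j=1$, $v_j$ and $\beta_j/\Delta$. Except with probability $17\sqrt n\,e^{-t}$,
$$N\lesssim\nu+t,\qquad V^*\lesssim\bar V+t,\qquad \Big|\sum_jA_j\beta_j-B^*\Big|\lesssim h\sqrt{t(\bar V+t)}.\tag{6}$$

*Cancellation.* The probability of rounding $w$ to the grid point $\xi_j$ is
$$\varphi_j(w)=\prod_{a=1}^d(1-G|w_a-\xi_{j,a}|)_+.$$
These weights satisfy $\sum_j\varphi_j(w)=1$ and $\sum_j\varphi_j(w)\xi_j=w$. With $\bar\eta_j=E[\eta(W)\mid C=j]$,
$$B^*=\int P(Z=1\mid W=w)\,f(w)\,r(w)\,dw,\qquad r(w)=\sum_j\varphi_j(w)\frac{A_j^*}{P_j}\big(\eta(w)-\bar\eta_j\big).$$
The function $r$ does not depend on the combination, and $|r|\lesssim Nh$ everywhere.

Suppose $w$ is farther than $1/G$ from the boundary. Each $\varphi_j$ that is positive at $w$ is then symmetric about $\xi_j$ and supported inside the cube. Since $f$ and $\nabla\eta$ are Lipschitz,
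$$\bar\eta_j=\eta(\xi_j)+O(h^2),\qquad P_j=G^{-d}f(w)(1+O(h)),\qquad e_j=e(w)+O(h).$$
The function $xF'(x)/F(x)$ is bounded on $(0,\infty)$. The ratios $A_j^*/P_j$ that appear in $r(w)$ therefore agree up to $O(Nh)$. Finally, $\sum_j\varphi_j(w)\xi_j=w$ gives
$$\sum_j\varphi_j(w)\big(\eta(w)-\eta(\xi_j)\big)=O(h^2).$$
Together these estimates yield $|r(w)|\lesssim Nh^2$.

The excluded boundary layer has volume $O(h)$, so $|B^*|\lesssim Nh^2$. We also have $|B^*|\le\Delta V^*$. The geometric mean of these two bounds is
$$|B^*|\lesssim h^{3/2}\sqrt{NV^*}.$$
Combining this with (5), (6) and $\bar V\le\nu$ proves the lemma. $\square$

### Proof of Theorem 1

If $\nu=0$, nothing is testable, so assume $\nu>0$. Put $\lambda=\log(2np)$. By taking $K$ large, we ensure that $\varepsilon\le1$ makes $\Delta\lambda$ smaller than any prescribed constant.

In settings (II) and (III), apply Lemma 3, and in setting (II) also Lemma 5, to every $\mathcal S$ with $t_{\mathcal S}=4|\mathcal S|\lambda$. Since $\sum_{\mathcal S}e^{-t_{\mathcal S}}\le1/(8n^4)$, all these bounds hold together except with probability
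$$(3+17\sqrt n)/(8n^4)\le1/n.$$

Suppose they hold and $\varepsilon\le1$. We claim that, for a constant $C_3$ independent of $K$,
$$|B_{\mathcal S}|+\Delta^2V_{\mathcal S}\le C_3\big(\sqrt{\nu h^s}+h\sqrt\lambda\big)\sqrt{V_{\mathcal S}L}\quad\text{whenever }V_{\mathcal S}>L/\Delta.\tag{7}$$
Recall that $V_{\mathcal S}\le\nu$ and $L\ge\log2$. These inequalities handle the term $\Delta^2V_{\mathcal S}$. Together with $|B_{\mathcal S}|\le\Delta V_{\mathcal S}$, they also prove (7) in setting (I).

For the other settings, note that (7) depends on $\mathcal S$ only through its support. By Lemma 2 we may assume $|\mathcal S|\le2L$. Then
$$t_{\mathcal S}\le8\lambda L\le8\lambda\Delta V_{\mathcal S}\le V_{\mathcal S}\le\nu.$$
Lemma 3 gives $\bar V_{\mathcal S}\lesssim V_{\mathcal S}$ and $|B_{\mathcal S}-\bar B_{\mathcal S}|\lesssim h\sqrt{\lambda LV_{\mathcal S}}$. Lemma 5 in setting (II), or Lemma 4 in setting (III), now yields (7).

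Both $\varepsilon$ and the event (7) are determined by the variables conditioned on in Section 3.3. So are $\delta$ and the family of null supports that are testable at level $\delta$. Condition on those variables, with (7) and $\varepsilon\le1$ in force. For $\tau\in[\delta^2,\delta]$ we have $L\le\ell\le3L$, and Lemma 1 gives
$$\log\frac{Q(p_{\mathcal S}\le\tau)}{\tau}\lesssim\big(\sqrt h+\sqrt{\nu h^s}+h\sqrt\lambda\big)L\lesssim\frac{\varepsilon L}{K}.$$
For large $K$, it follows that $Q(p_{\mathcal S}\le\tau)\le\tau\delta^{-\varepsilon}$ for every $\mathcal S\subseteq\mathcal N$.

Since $\delta_{tar}\le\delta$, a false discovery of `FACS`$(\varepsilon)$ is testable at level $\delta$ and has $p_{\mathcal S}\le\delta^{1+\varepsilon}$. At most $\alpha/\delta$ null supports are testable at that level. The union bound with $\tau=\delta^{1+\varepsilon}$ gives conditional probability at most $\alpha$. For `FACS`$(0)$, taking $\tau=\delta$ gives $\alpha e^{\varepsilon L}$. $\square$

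### Proof of Corollary 1

Let $r=\lceil2\log_2n\rceil$. A combination of $r$ null features has frequency at most $n^{-2}$, so its support has size at least $x$ with probability at most $n^{-x}$. Take $x=\lceil1+r\log p/\log n\rceil=O(\log(2p))$. With probability at least $1-1/n$, every null combination of $r$ or more features has support of size less than $x$.

There are then at most $(p+1)^r+(n+1)^x$ distinct null supports, so $L\lesssim\log(1/\alpha)+\log n\,\log(2p)$. Thus $\varepsilon L\to0$ in probability, and the second part of Theorem 1 applies for every $\zeta>0$. $\square$

## 2 Proofs of the lower bounds

### Proof of Theorem 2

*Fixed rules are $k$-coarse.* For a rule applied independently to each sample, with category probabilities $P_j$, convexity gives
$$E\nu=\sum_j\big(nP_j-1+(1-P_j)^n\big)\gtrsim N.$$
Deleting a sample lowers $\nu$ by one if it shares its category, and leaves $\nu$ unchanged otherwise. At most $2\nu$ samples share a category, so the Efron-Stein inequality gives $\operatorname{Var}\nu\le2E\nu$. The claim follows because $N\to\infty$.

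*A criterion for a false discovery.* Condition on the confounder values and categories. Give each pair $i\sim i'$ in category $j$ the weight $\omega_{ii'}=1/n_j$. These weights sum to $\nu/2$. Suppose $e_i=e(w_i)\in[1/4,3/4]$. For a combination with conditional means $\pi_i=Ez_i$, put
$$b=\sum_{i\sim i'}\omega_{ii'}(\pi_i-\pi_{i'})(e_i-e_{i'}),\qquad R=\sum_{i\sim i'}\omega_{ii'}P(z_i\ne z_{i'}).$$
Then $ED=b$, $|b|\le R\le\nu/2$ and $EV\le R/2$.

We also have $\operatorname{Var}D\le R$. Indeed, the variance of $D$ given $z$ has expectation at most $R/4$. The mean of $D$ given $z$ is $\sum_iz_i(e_i-\bar e_{c_i})$, where $\bar e_j$ is the average of the $e_i$ in category $j$. Its variance is at most $R/2$, because
$$P(z_i\ne z_{i'})\ge\pi_i(1-\pi_i)+\pi_{i'}(1-\pi_{i'}).$$

Suppose there are at most $m$ distinct supports, so that $\delta_{tar}\ge\alpha/m$, and that
$$\frac{b^2}{R\log(2m)}\to\infty\quad\text{in probability.}\tag{8}$$
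By the inequalities of Chebyshev and Markov, $D^2/\big((V+|D|)\log(2m)\big)\to\infty$ in probability. By (F1) and Bernstein's inequality, the exact $p$-value is at most $2\exp(-D^2/(2V+2|D|))$. The $\chi^2$ $p$-value is at most $\exp(-D^2/(2V))$. With probability tending to one, both are below $\delta_{tar}^{1+\varepsilon}$, so the combination is testable and is reported. It remains to establish (8).

*Most pairs are well separated.* Let $\zeta\to0$ arbitrarily slowly, and put $\rho=\zeta^2k^{-1/d}$. Draw a uniform unit vector $\theta$ independently of the confounder values and the stratification. Define
$$X(w)=\tfrac12+\frac{\langle\theta,\ w-\frac12\mathbf 1\rangle}{\sqrt d}\in[0,1],\qquad e(w)=\tfrac14+\tfrac12X(w),$$
and write $X_i=X(w_i)$. The assumptions of Section 2.1 hold with $M=4$. We prove the claims with $\theta$ random. By averaging, they then hold for some deterministic sequence of directions.

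Call a category *large* if $n_j\ge n/(2k)$. Pairs in large categories have total weight at least $\nu/8$. To see this, note that if $n/(2k)\le2$, every pair lies in a large category. Otherwise, large categories contain at least $n/2$ samples and none is a singleton.

Each such pair has weight at most $\min\{1,2k/n\}\le2Nk/n^2$. Among all pairs of samples, the expected number within distance $\zeta k^{-1/d}$ is $O(\zeta^dn^2/k)$. Those that lie in large categories therefore have total weight $o_P(N)=o_P(\nu)$. Every other pair satisfies $|X_i-X_{i'}|\le\rho$ with probability $O(\zeta)$ over $\theta$. We conclude that
$$\text{pairs in large categories with }|X_i-X_{i'}|\le\rho\text{ have total weight }o_P(\nu).\tag{9}$$
In particular, with probability tending to one,
$$\Sigma:=\sum_{i\sim i'}\omega_{ii'}(X_i-X_{i'})^2\gtrsim\nu\rho^2.$$

*Case (III).* Take one null feature with frequency $\mu_1=e$, which is smooth. Then $b=\Sigma/4$, so
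$$b^2/R\gtrsim\nu\rho^4\gtrsim\zeta^8Nk^{-4/d}.$$
For $\zeta$ tending to zero slowly enough, this gives (8) with $m=1$.

*Case (II).* Take the features $\mathbf 1\{X>l/n^3\}$ for $l=1,\dots,n^3$. They are nested, so we may take $m=n+1$. Since $X$ has bounded density, all gaps between the $X_i$ exceed $n^{-3}$ with probability tending to one. Every nontrivial split of the sample at a threshold $t$ is then realized by a feature.

Let $b(t)$ and $R(t)$ correspond to $\mathbf 1\{X>t\}$. Then
$$\int_0^1b(t)\,dt=\frac\Sigma2,\qquad \int_0^1R(t)\,dt=\sum_{i\sim i'}\omega_{ii'}|X_i-X_{i'}|\le\sqrt{\nu\Sigma}.$$
By the Cauchy-Schwarz inequality, some $t$ satisfies
$$\frac{b(t)^2}{R(t)}\ge\frac{(\int b)^2}{\int R}\gtrsim\frac{\Sigma^{3/2}}{\sqrt\nu}\gtrsim\zeta^6Nk^{-3/d}.$$
This $t$ is chosen without using the labels, so the criterion applies and (8) holds.

*Case (I).* Call a point *high* if $X$ exceeds its median over the cell containing the point. Let $U_1$ be an independent fair coin. Put $U_2=U_1$ at high points and $U_2=1-U_1$ elsewhere. Each feature alone is independent of $(W,Y)$. Their combination has frequency $1/2$ at high points and $0$ elsewhere.

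Given $\theta$ and the categories, samples are high independently with probability $1/2$. The events that a pair contains exactly one high sample are therefore pairwise independent. Within large categories, the total weight of these pairs has mean at least $\nu/16$ and variance at most $\nu$. All terms of $b$ are nonnegative, so (9) gives $b\gtrsim\nu\rho$ with probability tending to one. Hence
$$b^2/R\gtrsim\zeta^4Nk^{-2/d},$$
which gives (8) with $m=3$. $\square$

### Proof of Proposition 1

The construction aggregates rare, sharply localized variants, whose sensitivity to confounding was observed in [12]. Write $x$ for the first coordinate of $w$, and take $e(w)=1/4+x/2$. Take $G^2$ conditionally independent null features with
$$\mu_l(w)=\cos^2\big(G^{-1}\sin(\pi Gx-\pi/4)\big).$$
The function $\arcsin\sqrt{\mu_l}$ is $\pi$-Lipschitz, so the features are smooth. Their combination has frequency
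$$\exp\big(-\tfrac12+\tfrac12\sin(2\pi Gx)\big)+O(G^{-2}).$$
Consider a cell that does not touch the faces $x=0$ and $x=1$. In it, $\sin(2\pi Gx)$ is odd about the center and positive to its right. The covariance of the frequency with $e$ in such a cell is therefore $\gtrsim1/G$. In the remaining cells the covariance is $O(1/G)$, and their expected contribution to $\nu$ is $O(N/G)$.

Let $b$ and $R$ be as in the previous proof. Given the categories, the mean of $b$ is the sum of these covariances weighted by $(n_j-1)_+$. With probability tending to one, it is $\gtrsim\nu/G$. Resampling one confounder value within its cell changes $b$ by $O(1/G)$, and at most $2\nu$ values matter. So the conditional variance of $b$ is $O(\nu/G^2)$.

With probability tending to one, we obtain $b^2/R\gtrsim N/G^2\to\infty$. The argument following (8) shows that the exact $p$-value tends to zero. $\square$
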